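# Optimal Recovery of Random Features in the Distinguishing Feature Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the hidden features of the Distinguishing Feature (DF) model can be recovered from $m$ noisy comparisons of uniformly random pairs among $n$ items. We assume a fixed dimension $d$, a known smooth link, and features drawn independently from an unknown density that is bounded above and below on the unit cube. Error is the maximum over items at least a fixed distance from the boundary, up to translation and renaming of features. For $C n\log n\le m\le n^2$ we determine the optimal error up to constant factors and attain it in polynomial time. It is $\sqrt{n\log n/m}$ for $d\le2$, it is $n\log n/m+(\log n/m)^{1/3}$ for $d=3$, and it is $n\log n/m$ for $d\ge4$. Recovery thus becomes faster in exactly the dimensions where the model allows cycles. From four features on, the optimal error is the square of that for the Bradley-Terry-Luce model.

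## 1. Introduction

We consider the problem of learning the attributes of $n$ items from outcomes of comparisons between them. Under the Bradley-Terry-Luce (BTL) model each item has one score. Bounded scores can be learnt efficiently from $m\gtrsim n\log n$ random comparisons, with maximum error of order $\sqrt{n\log n/m}$ (Chen et al., 2019). However, a single score cannot explain cyclic preferences.

Parhi & Rajkumar (2023) proposed the Distinguishing Feature (DF) model as a remedy. Each item has $d$ hidden features, and a comparison is governed by the feature on which the two items differ most. They showed that cycles appear precisely when $d\ge3$. Their experiments suggest that interpretable features can be extracted from few comparisons. They give no guarantee for this, and the likelihood is neither concave nor continuous.

**Main Contributions:** For random features, under the assumptions of Section 3, we give a polynomial time algorithm that recovers every item's features at the BTL rate. For $d\ge3$ it recovers the items away from the boundary of the feature space at a faster rate. We prove matching lower bounds for these items in every fixed dimension. For example, when $m=n^2$ the optimal errors are, up to logarithmic factors, $n^{-1/2}$ for $d\le2$, $n^{-2/3}$ for $d=3$, and $n^{-1}$ for $d\ge4$.

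The gain comes from the discontinuity. When an item's best advantage overtakes its worst disadvantage, its winning probability jumps. The jumps let us sort nearby items very accurately by each sum of two features. For $d=3$ these sums are independent coordinates, and three unknown monotone distortions remain to be estimated. For $d\ge4$ the sums satisfy linear relations, which leave only an unknown scale and shift.

## 2. Related Work

**Prior work on learning from pairwise comparisons:** Efficient estimation under BTL was studied by Negahban et al. (2017), and entrywise bounds were proved by Chen et al. (2019). Fast rates for learning one hidden *order* under a fixed noise margin are known from noisy sorting (Braverman & Mossel, 2008; Mao et al., 2018). The closest algorithm to ours is the multistage method of Mao et al., from which we take the idea of shrinking the range of uncertainty with fresh data. Our sorting step works between two separate groups of items, with margins that are only approximately known. We must also convert orders into numerical features. We know of no earlier feature recovery guarantee for the DF model with $d\ge2$.

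**Prior work on latent positions:** That a jump can be located faster than a smooth parameter is classical (Chernoff & Rubin, 1956). Related problems include localization from noisy affinities (Giraud et al., 2023), reconstruction of geometric graphs (Dani et al., 2022), and ordinal embedding (Arias-Castro, 2017). Dewar (2025) studies uniqueness from exact $\ell_\infty$ distances. Our argument for $d\ge4$ combines the self-correction idea of Blum et al. (1993) with a local form of the stability theorem of Hyers (1941).

## 3. Problem Setting and Preliminaries

Fix $d\ge1$, $\kappa>1$ and $0<\eta<1/2$. Write $Q=[0,1]^d$ and $Q_\eta=[\eta,1-\eta]^d$, and let $\|\cdot\|$ be the maximum norm. The embeddings $e_1,\dots,e_n$ are independent draws from an unknown density $f$ on $Q$ with $1/\kappa\le f\le\kappa$. We call such a density *admissible*; it need not be continuous. Item $i$ is *interior* if $e_i\in Q_\eta$.

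**Probability Preference Matrix:** The link $\phi:\mathbb R\to(0,1)$ is known, efficiently computable and twice continuously differentiable, with $\phi'>0$ and $\phi(t)+\phi(-t)=1$. The logistic function is an example. For $u\in\mathbb R^d$ put
$$p(u)=\begin{cases}\phi(\max_k u_k)&\text{if }\max_k u_k+\min_k u_k\ge0,\\ \phi(\min_k u_k)&\text{otherwise.}\end{cases}$$
The DF model is $P_{ij}=p(e_i-e_j)$. Given the embeddings, the learner sees $m$ independent triples $(i,j,y)$, where $(i,j)$ is a uniform ordered pair of distinct items and $y\sim\mathrm{Bernoulli}(P_{ij})$.

**Performance Measure:** Translations $t$ and coordinate permutations $\pi$ do not change $\mathbf P$. We therefore use
$$\mathrm{err}(\hat e,e)=\min_{\pi,t}\ \max_{i\text{ interior}}\|\hat e_i-\pi e_i-t\|.$$

All constants may depend on $d,\kappa,\eta,\phi$, which the learner knows. *With high probability* means with probability $1-O(1/n)$. Throughout, $w=n\log n/m$.

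## 4. Jumps in the DF Model

For $d\ge2$, the quantity $\max_k u_k+\min_k u_k$ is one of the *pair sums* $u_k+u_l$ with $k\ne l$. This gives the following facts.

- **(F1)** If $\|u-u'\|\le h$ and all pair sums of $u$ exceed $2h$ in absolute value, then $|p(u)-p(u')|=O(h)$ for bounded $u,u'$. For $d\ge2$, the preferred item is also unchanged. Indeed, no pair sum vanishes between $u$ and $u'$.
- **(F2)** If $u_k$ and $u_l$ are the largest and smallest coordinates and $u_k+u_l\neq0$, then $2p(u)-1=\operatorname{sign}(u_k+u_l)\,(2\phi(\|u\|)-1)$.
- **(F3)** For $d=3$, $\max_k u_k+\min_k u_k$ is the median of the three pair sums. The preferred item is thus decided by a majority vote of these sums.

**Remark:** For $d=3$ the pair sums form a coordinate system. By (F3), the tie-free DF tournaments in this dimension are exactly the majority tournaments of three voters. Recognizing these is NP-complete (Brandt & Frank, 2026), so exact fitting is hard for arbitrary embeddings.

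## 5. Theoretical Aspects of Feature Recovery

Define
$$\varepsilon_d=\begin{cases}\sqrt w&d\le2,\\ w+(\log n/m)^{1/3}&d=3,\\ w&d\ge4.\end{cases}$$
Our main result is that this rate can be attained efficiently.

**Theorem 5.1.** *In the setting of Section 3, there are constants $C_0,C$ and a randomized polynomial time algorithm with the following guarantee. For every admissible density and $C_0n\log n\le m\le n^2$, with high probability there are $\pi,t$ such that*
$$\|\hat e_i-\pi e_i-t\|\le C\sqrt w\ \text{ for every item},\qquad \|\hat e_i-\pi e_i-t\|\le C\varepsilon_d\ \text{ for every interior item}.$$

We next show that no estimator does better, whatever its running time.

**Theorem 5.2.** *In the same setting there is $c>0$ such that the following holds for large $n$ and $n\log n\le m\le n^2$. For every estimator there is an admissible density under which $\mathrm{err}(\hat e,e)\ge c\,\varepsilon_d$ with probability at least $1/2$.*

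The recovered features also predict unseen comparisons.

**Corollary 5.3.** *Under the assumptions of Theorem 5.1, let $d\ge2$ and $\hat P_{ij}=p(\hat e_i-\hat e_j)$. With high probability, for each interior $i$ and all but $O(\varepsilon_dn)$ interior $j$, the preferred item is predicted correctly and $|\hat P_{ij}-P_{ij}|=O(\varepsilon_d)$.*

## 6. Learning the Features

The algorithm has four stages. Every step that reads comparisons uses a fresh batch. The first $\lfloor n/2\rfloor$ items form the *reference set* $R$. The *reference data* consist of their embeddings, all sampled index pairs, the outcomes inside $R$, and the algorithm's random bits. These are independent of the remaining embeddings.

The lemmas below assume $C_0n\log n\le m\le n^2$ and hold with high probability. The constants $\Lambda,\rho,\rho_1$ are fixed first. We then choose a sufficiently small constant $\delta$, and we choose $C_0$ last, so that $w$ is as small as needed.

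**Stage 1: Coarse positions.** We first find out roughly where each item lies.

**Lemma 6.1.** *We can compute $z_1,\dots,z_n\in Q$ with $\max_i\|z_i-\pi e_i\|\le\delta$ for some $\pi$. Both $\pi$ and $(z_i)_{i\in R}$ depend only on the reference data.*

From now on we rename the features so that $\pi$ is the identity.

**Stage 2: Averages.** Pairs with an evident distinguishing feature behave like a one-dimensional model. Let $\bar e(S)$ be the mean embedding of a set $S$ of items.

**Lemma 6.2.** *Given $O(n)$ nonempty sets of items, chosen before the batches of this stage are read, we can compute vectors $\hat e(S)$ with the following property. There is a single $t$ such that*
$$\|\hat e(S)-\bar e(S)-t\|=O\big(w+\sqrt{w/|S|}\big)$$
*for every given $S$ whose embeddings have diameter at most $1/20$.*

The next two stages supply the sets to which we apply this lemma.

**Stage 3: Sorting across a jump.** Fix a centre $x^0\in Q_\eta$ and features $k\ne l$. Put $s(x)=x_k+x_l-x^0_k-x^0_l$ and $s_i=s(e_i)$.

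**Lemma 6.3.** *Let $d\ge2$. There are constants $\Lambda\ge1$ and $0<\rho\le\eta/100$ for which we can compute scores $\sigma_i$ satisfying*
$$\sigma_i=\psi(s_i)+O(w)\qquad\text{whenever }\|e_i-x^0\|\le\rho.$$
*Here $\psi$ is an unknown continuous piecewise linear function with slopes in $[1,\Lambda]$. Both $\psi$ and the scores of reference items depend only on the reference data.*

**Stage 4: Removing the distortion.** For $d=3$ we average over items with similar scores. For $d\ge4$ we use the identity $(x_1+x_2)+(x_3+x_4)=(x_1+x_3)+(x_2+x_4)$.

**Lemma 6.4.** *Let $d\ge4$. There is a constant $0<\rho_1\le\rho$ for which we can compute numbers $\xi_i$ satisfying*
$$\xi_i=\lambda s_i+\mu+O(w)\qquad\text{whenever }\|e_i-x^0\|\le\rho_1,$$
*for some unknown $\lambda\in[1/(2\Lambda),2\Lambda]$ and $\mu\in\mathbb R$.*

## 7. Conclusion

For random features in fixed dimension, the DF model can be learnt efficiently from as few comparisons as BTL, up to a constant factor. For interior items, its jumps make more accurate recovery possible once $d\ge3$. Our constants are not explicit, since Stage 1 uses compactness. Their dependence on $d$, and the optimal rate near the boundary of $Q$, are left open.

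## A. Appendix

We take $n$ large and note that $w\ge\log n/n$. Two standard estimates are used throughout.

**Counting.** Let $H$ be $R$ or its complement. With high probability,
$$\frac{|H|\operatorname{vol}K}{2\kappa}-C\log n\ \le\ \#\{i\in H:e_i\in K\}\ \le\ 2\kappa|H|\operatorname{vol}K+C\log n\tag{1}$$
for every $K$ that is an axis-parallel box in $Q$, or the intersection of such a box with a slab $\{x_k+x_l\in I\}$. This follows from Chernoff's inequality after rounding all endpoints to multiples of $1/n$.

**Sampling.** Let $S,T$ be disjoint sets chosen before a batch of size $m'$, and suppose $\nu=m'|S||T|/n^2\ge C\log n$. Average a bounded function of $(i,j,y)$ over the samples in $S\times T$. By the Chernoff and Hoeffding inequalities, with probability $1-n^{-6}$ this average is within
$$O\big(\sqrt{\log n/\nu}\big)\tag{2}$$
of its mean over a uniform pair in $S\times T$. We use $O(n^2\log n)$ such averages in total.

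### Proof of Lemma 6.1

*Proof.* For $z\in Q^R$, let $D(z)$ be the average of $(p(z_i-z_j)-P_{ij})^2$ over $i,j\in R$.

**Stability.** We claim that for every $\alpha>0$ there is $\beta>0$ such that, for large $n$ and under (1), $D(z)\le\beta$ implies $\operatorname{avg}_{i\in R}\|z_i-\pi e_i\|\le\alpha$ for some $\pi$.

Otherwise, take counterexamples with $n\to\infty$ and $D\to0$. Along a subsequence, the empirical measures of $(e_i,z_i)$ converge weakly to a measure on $Q\times Q$. Its first marginal has full support by (1). Since $|\phi^{-1}(p(u))|=\|u\|$, any two points $(x,z),(x',z')$ of its support satisfy $\|x-x'\|=\|z-z'\|$. The support is therefore the graph of an isometry $Q\to Q$.

This isometry is onto because $Q$ is compact. An isometry between convex bodies in normed spaces is affine (Mankiewicz, 1972), so it permutes and possibly reflects the coordinates. If it reflected coordinate $k$, pairs clearly distinguished by $k$ would have their preference reversed. These pairs include an open set of positive measure, contradicting $D\to0$. So the isometry is a permutation $\pi$, and the average of $\|z_i-\pi e_i\|$ tends to zero. This proves the claim.

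**Continuity.** Fix $h>0$. Suppose that $x,x'\in Q$ satisfy $\|x-x'\|\le h$, and that $\|z_j-e_j\|\le h$ for all but $hn$ indices $j\in R$. Then (F1) and (1) give
$$\operatorname{avg}_{j\in R}|p(x-e_j)-p(x'-z_j)|=O(h).\tag{3}$$
In particular, there is a fixed finite grid $\Gamma\subset Q$ such that rounding the true embeddings to $\Gamma$ gives $D\le\beta/2$.

**Finding a good labelling.** From a batch of size $m'=\Theta(m)$, form the $R\times R$ matrix $Y$ whose $(i,j)$ entry is $n(n-1)/m'$ times the sum of the outcomes on $(i,j)$. The matrix Bernstein inequality (Tropp, 2012) gives $\|Y-\mathbf P_{R\times R}\|_{\rm op}=O(n\sqrt w)$. By semidefinite programming, find a matrix with entries in $[0,1]$ that is within $O(n\sqrt w)$ of $Y$ in operator norm.

For any fixed $\tau>0$, the algorithm of Frieze & Kannan (1999) approximates this matrix by a block-constant matrix $\bar P$ with boundedly many blocks, changing the sum over each rectangle by at most $\tau n^2$. Hence, for $z\in\Gamma^R$,
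$$\operatorname{avg}_{i,j}\big[p(z_i-z_j)^2-2\bar P_{ij}\,p(z_i-z_j)\big]=D(z)-\operatorname{avg}_{i,j}P_{ij}^2+O\big(|\Gamma|^2(\tau+\sqrt w)\big).$$
The left side depends only on how many items of each block receive each label. It can therefore be minimized by enumeration in polynomial time. For small $\tau$ and $w$, the minimizer $z^*$ has $D(z^*)\le\beta$. Its average error is thus at most $\alpha$ after renaming the features.

**From average to maximum error.** Take $\alpha=h^2$, so that (3) applies to $z^*$. For each item $i$, let $z_i$ minimize the average of $(y-p(x-z_j^*))^2$ over fresh samples $(i,j,y)$ with $j\in R$, where $x$ ranges over a grid of mesh $h$. By (2) and (3), this objective equals
$$\operatorname{avg}_{j\in R}\big(p(e_i-e_j)-p(x-e_j)\big)^2+O(h)$$
plus a term independent of $x$. The displayed quantity is $O(h)$ at the grid point nearest $e_i$.

If $\|x-e_i\|>\delta$, each of the $\Omega(\delta^dn)$ reference items within $\delta/3$ of $e_i$ satisfies $\|x-e_j\|-\|e_i-e_j\|\ge\delta/3$. The average is then $\Omega(\delta^{d+2})$. Choosing $h$ small enough gives $\|z_i-e_i\|\le\delta$. □

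### Proof of Lemma 6.2

*Proof.* Fix a feature $k$, and take $\delta\le1/100$. For $y$ in the grid of mesh $1/100$ in $Q$, let $T(y)=\{j\in R:\|z_j-y\|\le1/50\}$. By (1), these sets have size $\Omega(n)$.

Given $S$, let $y_0$ be a grid point nearest to $z_i$ for some $i\in S$. Obtain $y_1$ by replacing the $k$th coordinate of $y_0$ by whichever of $0,1$ is farther from it. Let $y_2$ be the centre of the opposite facet of $Q$. Let $y_*$ be the centre of the facet $x_k=1$. Consider the chain $S,T(y_1),T(y_2)$, followed by $T(y_*)$ if $y_2\ne y_*$. If $S$ has diameter at most $1/20$, feature $k$ distinguishes every pair taken from consecutive sets.

Suppose we have estimates $\tilde e_i$ with error at most $\alpha\le\delta$, up to a common translation. Write $\Delta_i=e_{ik}-\tilde e_{ik}$, and let $\Delta(S)$ be its mean over $S$. For a pair distinguished by $k$, the variable
$$\frac{y-\phi(\tilde e_{ik}-\tilde e_{jk})}{\phi'(\tilde e_{ik}-\tilde e_{jk})}$$
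is bounded and has mean $\Delta_i-\Delta_j+O(\alpha^2)$, by Taylor's theorem.

Average it over each link of the chain, using a batch of size $m'$, and sum over the links. By (2), this estimates $\Delta(S)-\Delta(T(y_*))$. Adding the mean of $\tilde e_{ik}$ over $S$ estimates $\bar e(S)_k$, up to a translation independent of $S$, with error
$$O\Big(\alpha^2+\sqrt{n\log n/(m'|S|)}\Big).\tag{4}$$

Start from $\tilde e=z$ and apply this to all singletons and all features. For small $\delta$, a batch of size $Cn\log n/\alpha^2$ halves $\alpha$. The batch sizes grow geometrically, so a constant fraction of the data brings $\alpha$ down to $O(\sqrt w)$. One more application of (4), to the given sets and with $m'=\Theta(m)$, proves the lemma. □

### Proof of Lemma 6.3

*Proof.* Let $\mathbf 1_k$ denote the $k$th basis vector, and put $x^1=x^0+\frac\eta2(\mathbf 1_k-\mathbf 1_l)$. For $b\in\{0,1\}$, let $A_b=\{i:\|z_i-x^b\|\le8\rho\}$. Take $\delta\le\rho/8$. Then $A_b$ contains every item within $4\rho$ of $x^b$, and only items within $12\rho$.

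For $i,j$ in opposite groups, the extreme coordinates of $e_i-e_j$ are $k$ and $l$. With $\gamma=2\phi(\eta/2)-1$, (F2) gives
$$\mathbb E\Big[\tfrac12+\tfrac{2y-1}{2\gamma}\Big]=\mathbb I(s_j<s_i)+O(\rho).\tag{5}$$

Let $X$ be either of the sets $A_b\cap R$. By (1), there are $c_1,\Lambda$ depending only on $d,\kappa$ such that, with $N=c_1\rho^{d-1}n$,
$$N|I|\le\#\{j\in X:s_j\in I\}\le\Lambda N|I|\tag{6}$$
for all intervals $I\subset[-4\rho,4\rho]$ of length at least $C_\rho\log n/n$. Put $M=2\Lambda+2$ and $\theta=1/(30M)$. Since $\theta$ does not depend on $\rho$, we can choose $\rho$ so that the error in (5) is at most $\theta/2$.

Write $[s]_r$ for $s$ clipped to $[-r,r]$. Call a score $\sigma$ *$(\epsilon,r)$-accurate* if
$$[s_j]_r-[s_i]_r>\epsilon\quad\Longrightarrow\quad\sigma_j>\sigma_i.$$
The score $s(z_i)$ is $(4\delta,4\rho)$-accurate on both groups. We show how an $(\epsilon,r)$-accurate score on $X$ yields an $(\epsilon/2,r-2\epsilon)$-accurate score on the opposite group.

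**Few blocks are split.** Sort $X$ by its score, and cut it into consecutive blocks of size between $N\epsilon$ and $3N\epsilon$. Say that $t$ *splits* a block if the block has members with $s_j<t$ and members with $s_j\ge t$.

Let $|t|\le r-2\epsilon$. Every item with $s_j<t-\epsilon$ precedes every item with $s_j\ge t$. Likewise, every item with $s_j<t$ precedes every item with $s_j\ge t+\epsilon$. So all items from the first with $s_j\ge t$ to the last with $s_j<t$ lie within $\epsilon$ of $t$. There are at most $2\Lambda N\epsilon$ of them by (6). Hence $t$ splits at most $M$ blocks.

**The new score.** For each $i$ in the opposite group and each block $J$, let $q_{iJ}$ be the fraction of $j\in J$ with $s_j<s_i$. By (2) and (5), a batch of size $Cn\log n/\epsilon$ estimates every $q_{iJ}$ within $\theta$. Round estimates at most $\theta$ to $0$, and estimates at least $1-\theta$ to $1$. The results $\hat q_{iJ}$ lie in $[0,1]$, have error at most $2\theta$, and are *exact* whenever $q_{iJ}\in\{0,1\}$. Define
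$$\sigma'_i=\frac1N\sum_J|J|\,\hat q_{iJ},\qquad\psi_0(t)=\frac1N\#\{j\in X:s_j<t\}.$$

Suppose $|t|\le r-2\epsilon$ and $s_i\ge t$. Blocks entirely below $t$ are counted exactly. Each block split by $t$ contributes to $\sigma_i'$ at least its contribution to $\psi_0(t)$ minus $6\theta\epsilon$. All other contributions are nonnegative. Together with the symmetric argument, this gives
$$s_i\ge t\Rightarrow\sigma_i'\ge\psi_0(t)-\epsilon/5,\qquad s_i\le t\Rightarrow\sigma_i'\le\psi_0(t)+\epsilon/5.\tag{7}$$
If $t'-t>\epsilon/2$, then $\psi_0(t')-\psi_0(t)>\epsilon/2$ by (6). Applying (7) at the clipped values shows that $\sigma'$ is $(\epsilon/2,r-2\epsilon)$-accurate.

**Iteration.** Alternate between the groups. End with a round that scores $A_0$ and has $C_2w\le\epsilon\le4C_2w$. For large $C_2$, (6) applies throughout and the geometrically growing batches use any prescribed constant fraction of the data. The radius $r$ decreases by at most $16\delta\le2\rho$ in total.

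If $\|e_i-x^0\|\le\rho$, then $|s_i|\le2\rho$, so (7) gives $\sigma'_i=\psi_0(s_i)+O(w)$. Let $\psi$ interpolate $\psi_0$ on $[-2\rho,2\rho]$ at a spacing between $\epsilon$ and $2\epsilon$, and extend it with slope $1$. By (6), its slopes lie in $[1,\Lambda]$, and it is within $O(w)$ of $\psi_0$ on this interval. □

### Proof of Lemma 6.4

*Proof.* Choose two further features $k',l'$. Let $s^1=s,s^2,s^3,s^4$ be the pair sums, centred at $x^0$, for $\{k,l\},\{k',l'\},\{k,k'\},\{l,l'\}$. Then $s^1+s^2=s^3+s^4$. Lemma 6.3 gives scores $\sigma^r$ and distortions $\psi_r$ for $r=1,\dots,4$.

**A linear program.** Find functions $h_1,\dots,h_4$ with slopes in $[1/\Lambda,1]$ such that
$$|h_1(\sigma_i^1)+h_2(\sigma_i^2)-h_3(\sigma_i^3)-h_4(\sigma_i^4)|\le Cw$$
for all $i\in R$ with $\|z_i-x^0\|\le\rho-\delta$. This is a linear program in the values at the observed scores. We interpolate linearly between these values and extend with slope $1$. The program is feasible, since $h_r=\psi_r^{-1}$ is a solution.

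For the solution found, $g_r=h_r\circ\psi_r$ has slopes in $[1/\Lambda,\Lambda]$. The function
$$G=g_1(s^1)+g_2(s^2)-g_3(s^3)-g_4(s^4)$$
satisfies $|G|\le C'w$ at every reference item in the box $B$ of radius $\rho/2$ about $x^0$.

**From the items to most points.** Below, *most* means outside a set of measure $o(1)$, uniformly in the parameters. Bounded functions of the form $G$ with $\Lambda$-Lipschitz $g_r$ have a uniform $w$-net on $B$ of size $e^{O(1/w)}\le e^{O(n/\log n)}$.

Suppose a net element exceeds $(C'+1)w$ in absolute value on a set of volume at least $(\log n)^{-1/2}$. That set contains no reference item with probability at most $e^{-\Omega(n/\sqrt{\log n})}$. A union bound over the net and the renamings of the features shows that $G=O(w)$ on most of $B$.

The map $(s^1,\dots,s^4)$ sends volume on $B$ to a measure on the hyperplane $s^1+s^2=s^3+s^4$ whose density is bounded below near zero. So, for a constant $0<a\le\rho$, we have $G=O(w)$ at most points of this hyperplane in $[-2a,2a]^4$. In particular,
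$$g_1(u)+g_2(v)-g_3(u+t)-g_4(v-t)=O(w)\quad\text{for most }(u,v,t)\in[-a,a]^3.\tag{8}$$

**Approximate linearity.** Fix $v$ for which (8) holds for most $(u,t)$. For any $x\in[0,a/2]$, subtract (8) at $(u,t)$ from (8) at $(u+x,t-x)$. Then fix a suitable $t\in[0,a]$, depending on $x$. This gives a bounded function $L$ such that, for *every* $x\in[0,a/2]$,
$$g_1(u+x)-g_1(u)=L(x)+O(w)\quad\text{for most }u\in[-a,a/2].\tag{9}$$

Let $x,x'\ge0$ with $x+x'\le a/2$. Some $u\in[-a,0]$ satisfies (9) at each of $(u,x)$, $(u+x,x')$ and $(u,x+x')$. Therefore
$$L(x+x')=L(x)+L(x')+O(w).$$

Put $\lambda_1=2L(a/2)/a$, $L_0(x)=L(x)-\lambda_1x$ and $M_0=\sup|L_0|$. For $x\le a/4$, we have $2|L_0(x)|\le M_0+O(w)$. For $x>a/4$, we have $|L_0(x)|\le|L_0(a/2-x)|+O(w)$, because $L_0(a/2)=0$. Thus $M_0\le M_0/2+O(w)$, and $M_0=O(w)$.

Now fix $u\in[-a/3,-a/4]$ for which (9) holds for most $x$. This proves the case $r=1$ of
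$$g_r(y)=\lambda_ry+\mu_r+O(w)\quad\text{for most }y\in[-a/6,a/6].\tag{10}$$
The other cases follow by symmetry. Substituting (10) into (8) gives an affine function that is $O(w)$ on most of a fixed cube. Its coefficients are therefore $O(w)$, so all $\lambda_r$ agree up to $O(w)$. We may replace them by $\lambda=\lambda_1$. The slope bounds on $g_1$ give $\lambda\in[1/(2\Lambda),2\Lambda]$.

**Removing the exceptions.** For $j\notin R$ with $\|z_j-x^0\|\le a/20$, set
$$\zeta_j=h_3(\sigma_j^3)+h_4(\sigma_j^4)-h_2(\sigma_j^2).$$
Call $j$ *bad* if one of $s_j^2,s_j^3,s_j^4$ lies in the corresponding exceptional set of (10). If $j$ is not bad, then $\zeta_j=\lambda s_j+\mu+O(w)$ with $\mu=\mu_3+\mu_4-\mu_2$.

Let $\xi_i$ be the median of $\zeta_j$ over these $j$ with $|\sigma_j^1-\sigma_i^1|\le C_3w$, for a large constant $C_3$. Put $\rho_1=a/100$ and suppose $\|e_i-x^0\|\le\rho_1$. Every selected $j$ has $|s_j-s_i|\le2C_3w$. The selection includes all non-reference items within $a/40$ of $x^0$ with $|s_j-s_i|\le C_3w/(2\Lambda)$. By (1), it has at least $c_2nw$ members.

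The exceptional sets depend only on the reference data, and $s^1$ is linearly independent of each of $s^2,s^3,s^4$. Given the reference data, the number of bad items with $s_j$ in a fixed interval of length $8C_3w$ is thus dominated by a binomial variable with mean $o(nw)$. Since $nw\ge\log n$, it exceeds $c_2nw/3$ with probability at most $n^{-3}$.

Each possible range of selected values lies in one of $O(1/w)$ fixed intervals of this length. So, for every $i$, fewer than half of the selected items are bad. Hence $\xi_i=\lambda s_i+\mu+O(w)$. □

### Proof of Theorem 5.1

*Proof.* We apply Lemma 6.2 once, to all singletons and to the sets defined below, so there is a single translation $t$. The singletons give error $O(\sqrt w)$ for every item. This settles $d\le2$.

Let $d\ge3$. Fix a finite $\delta$-net of centres in $Q_\eta$, and assign each item to the centre $x^0$ nearest $z_i$. An interior item is within $3\delta$ of its centre. Apply Lemma 6.3 to every centre and every pair $\{k,l\}$.

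**Case $d=3$.** Put $b=C\varepsilon_3$ with $C$ large, and let
$$S_i=\{j:\|z_j-x^0\|\le\rho/2,\ |\sigma_j-\sigma_i|\le b\}.$$
For interior $i$, every $j\in S_i$ has $|s_j-s_i|\le2b$, and $|S_i|=\Omega(bn)$ by (1). Thus $\hat e(S_i)_k+\hat e(S_i)_l$ estimates $e_{ik}+e_{il}+t_k+t_l$ with error
$$O\Big(b+w+\sqrt{\log n/(mb)}\Big)=O(\varepsilon_3).$$

**Case $d\ge4$.** Let $S^\pm$ consist of the items with $z_j$ within $\rho_1/10$ of $x^0\pm\frac{\rho_1}2\mathbf 1_k$. Both sets have size $\Omega(n)$, and their mean values of $s$ differ by at least $\rho_1/2$. Since $\sqrt{w/n}\le w$, Lemma 6.2 estimates their mean values of $e_{jk}+e_{jl}+t_k+t_l$ within $O(w)$.

Take the affine map that sends their two mean values of $\xi_j$ to these two estimates. By Lemma 6.4, it sends $\xi_i$ to $e_{ik}+e_{il}+t_k+t_l+O(w)$ for every interior item assigned to $x^0$.

In both cases, recover the features from the pair sums using
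$$2x_k=(x_k+x_l)+(x_k+x_{l'})-(x_l+x_{l'}).$$
Finally, keep the singleton estimate whenever the refined estimate is undefined or differs from it by more than a large multiple of $\sqrt w$. Since $\varepsilon_d=O(\sqrt w)$, this does not affect interior items, and both bounds hold. □

### Proof of Theorem 5.2

*Proof.* Draw $e$ from the uniform density and reveal it to the learner. We build alternatives $e^1,\dots,e^K$ from $e$ and generate the comparisons from a uniformly chosen one. By Fano's inequality, the chosen index can be identified with probability at most
$$\frac{\operatorname{avg}_a\mathrm{KL}_a+\log2}{\log K},\qquad\mathrm{KL}_a\le\frac{Cm}{n^2}\sum_{i\ne j}(P^a_{ij}-P_{ij})^2,\tag{11}$$
where $\mathrm{KL}_a$ is the divergence of the data under $e^a$ from the data under $e$.

In each construction, with high probability, any two alternatives agree on all but $o(n)$ items and differ by at least some small $\Delta$ on an item that is interior in both. Then no $\hat e$ has error below $\Delta/4$ for both. Indeed, such an $\hat e$ would align the two alternatives to within $\Delta/2$ by a permutation and a translation. By (1), the unchanged interior items force the permutation to be the identity and the translation to have norm below $\Delta/2$. This is a contradiction. Error below $\Delta/4$ therefore identifies the alternative.

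**Moving one item.** Let $v=(1,-1)$ if $d=2$, and $v=\mathbf 1_1$ otherwise. Fix a parallelepiped $\Pi\subset Q_\eta$ with an edge parallel to $v$. Cut it into an even number of equal slices along this edge, and swap the slices in adjacent pairs. This map preserves volume, and we can arrange that it moves every point along $v$ by a distance between $\Delta$ and $2\Delta$.

For each item $a$ in $\Pi$, obtain $e^a$ by applying the map to that item alone. With high probability $K=\Omega(n)$. A uniformly chosen alternative again consists of independent uniform points (leave $e$ unchanged if $K=0$).

For $d\le2$, the move crosses no jump, so $\mathrm{KL}_a=O(m\Delta^2/n)$. For $d\ge3$, (F1) shows that all but an expected $O(\Delta n)$ of the probabilities involving $a$ change by $O(\Delta)$. The expected average divergence is then $O(m\Delta/n)$.

Take $\Delta=c'\sqrt w$ in the first case and $\Delta=c'w$ in the second. For small $c'$, (11) bounds the overall success probability by $1/4+o(1)$. This proves the theorem, except for the second term when $d=3$.

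**Distorting one pair sum.** Let $d=3$. We may assume $m\ge n^{3/2}\log n$, since otherwise $w\ge(\log n/m)^{1/3}$. Put $b=c'(\log n/m)^{1/3}$, so that
$$c'n^{-2/3}\le b\le c'n^{-1/2}.$$
Choose $K=\Theta(1/b)$ disjoint intervals $I_a$ of length $b$ in a small fixed neighbourhood of $1$. For a small constant $\theta$ depending on $\kappa$, define
$$T_a(x)=x+\theta\operatorname{dist}(x_1+x_2,\ \mathbb R\setminus I_a)\,(1,1,-1),\qquad e_i^a=T_a(e_i).$$

This map fixes $x_1+x_3$ and $x_2+x_3$, and applies an increasing function to $x_1+x_2$. By (F3), it changes no preferred item. By (1), it moves $O(bn)$ items, each by $O(b)$. Hence $\mathrm{KL}_a=O(mb^3)=O(c'^3\log n)$.

Also by (1), each $T_a$ moves some item near the centre of $Q$ by at least $\Delta=\theta b/4$, and no other $T_{a'}$ moves that item. For small $c'$, (11) bounds the probability of error below $\Delta/4$ by $1/4+o(1)$.

It remains to pass to admissible densities. The density of $T_a(e_i)$ is the restriction to $T_aQ$ of a function $J_a$ with values in $\{1,(1\pm2\theta)^{-1}\}$. The sets $T_aQ$ and $Q$ differ by volume $O(b^2)$. So the density $f_a$ proportional to $J_a$ on $Q$ is admissible for small $\theta$. Moreover, $n$ draws from $f_a$ are within total variation distance $O(nb^2)=O(c'^2)$ of $e^a$. For small $c'$, some $f_a$ therefore forces error at least $\Delta/4$ with probability at least $1/2$. □

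### Proof of Corollary 5.3

*Proof.* After renaming features, Theorem 5.1 gives $\|(\hat e_i-\hat e_j)-(e_i-e_j)\|\le2C\varepsilon_d$ for interior $i,j$. By (1), for each $i$ only $O(\varepsilon_dn)$ items $j$ make some pair sum of $e_i-e_j$ at most $4C\varepsilon_d$ in absolute value. Apply (F1) to the rest. □
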